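\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{times}
\usepackage{hyperref}
\setlist{noitemsep,topsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\convh}{\mathrm{CH}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\tr}{\mathrm{tr}}

\title{Generalized Topic Modeling by Testing Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized topic model of Blum and Haghtalab, a document is a pair of correlated views that share a mixture of $k$ topics. Their main theorem says that the topics can be learned efficiently even if all but a small fraction of the documents are perturbed by Gaussian noise.

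In this work we give a shorter and elementary proof. Rather than estimate the density of the projected sample, we keep a document when its two views agree on the learned subspace. With good probability this removes every noisy document. The analysis uses a geometric series and Markov's inequality, and needs no matrix concentration inequality, $\sin\theta$ theorem or VC theory. It removes three of the five terms in the sample bound, and it covers the small values of $k$ to which the original denoising argument does not apply.
\end{abstract}

\section{Introduction}

Provable algorithms for topic modeling usually assume that the words of a document are independent given its topic mixture \citep{agm12}. \citet{bh16,bh18} dispense with this assumption. In their model, which extends co-training \citep{bm98}, a document has two views whose projections on an unknown subspace are the same point of an unknown simplex. The goal is to find the vertices of the simplex. Their main result \citep[Theorem~4.1]{bh16} achieves this when a document is clean with probability $p_0$ and otherwise has Gaussian noise added to both views. We know of no proof other than theirs.

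That proof has three phases. The first learns the subspace, using the Davis--Kahan theorem, a Gaussian covariance estimate and two applications of the matrix Bernstein inequality. The second discards projected points that have few neighbors. It needs a lower bound on the density near the vertices, an upper bound away from the simplex, and uniform convergence over all balls. The third finds the vertices among the remaining points.

We observe that a noisy document can be recognized on its own, because its two views disagree on the subspace. The only difficulty is that the subspace is known approximately, so the views of a clean document disagree slightly too. We bound this disagreement for one fixed vector, by conditioning on everything except the noise inside the subspace. The same bound, summed over a basis, shows that the subspace is learned accurately. Thus one estimate replaces all the tools above. Constant success probability is enough, since the algorithm can be repeated.

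This proves the theorem for $k\ge4$ (Section~\ref{sec:main}), which already includes every case reached by the original argument. Indeed, the last step in the proof of Claim~4.9 of \citet{bh16} requires $k\ge\frac{256}{9}\ln\frac{4}{p_0\gamma}>39$, where $\gamma\le 1$ is their lower bound on the probability of a nearly pure document. Their theorem has no such hypothesis, so we also treat $k\le3$, in Section~\ref{sec:small}.

Several ingredients are borrowed. The subspace estimator and the last phase are those of Blum and Haghtalab, and the latter goes back to the robust loners of \citet{agkm12}. Discarding samples whose views disagree appears in \citet{cud08}. It is also suggested in \citet[Section~5.2]{bh16}, for a different noise model and an exactly known subspace. Our geometric series is a version of the Neumann expansion of eigenvectors; see \citet{kx15} and \citet{ebw17}. The repetition step is the median trick of \citet{ny83}. We prove everything that we use from these works.

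\section{Preliminaries}\label{sec:model}

Let $v_1,\dots,v_k\in\R^n$ be linearly independent. Let $P$ be the orthogonal projection on their span, let $Q=I-P$, and let $W$ be the range of $Q$. Let $a_1,\dots,a_k$ be the dual basis of the span, so that $v_i\cdot a_j$ is $1$ if $i=j$ and $0$ otherwise. We write $\convh$ for convex hull, $\Delta=\convh\{a_1,\dots,a_k\}$, and $B_t(x)$ for the closed ball of radius $t$ around $x$. Unmarked norms are Euclidean or spectral.

A document is generated by drawing a probability vector $w\in\R^k$ and then two views $x^1,x^2\in\R^n$, possibly correlated, with $v_i\cdot x^1=v_i\cdot x^2=w_i$ for all $i$. Since $x^j-\sum_iw_ia_i$ is orthogonal to every $v_i$,
\[
Px^1=Px^2=\sum_iw_ia_i\in\Delta,\qquad d:=x^1-x^2\in W.
\]
The learner sees $\hat x^j=x^j+z^j$, where the noise is independent of the document. With probability $p_0>0$ the document is \emph{clean}, meaning $z^1=z^2=0$. Otherwise it is \emph{noisy}, and $z^1,z^2$ are independent $\N(0,\sigma^2I)$ vectors. We write $z=z^1-z^2$ and $\hat d=\hat x^1-\hat x^2=d+z$.

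\medskip\noindent\textbf{The Setting:}~
For a target accuracy $\epsilon$, we make the assumptions of \citet[Sections~4 and~4.3]{bh16}.
\begin{enumerate}
\item $\|x^j\|\le M$ and $\|a_i\|\le\alpha$.
\item $\Sigma:=\E[dd^\top]\succeq\lambda Q$, where $\lambda=6\sigma^2+\delta_0$ and $\delta_0>0$.
\item $\Pr[\|w-e_i\|_1\le t]\ge g(t)>0$ for all $i$ and $t\in(0,1]$, where $g$ is a polynomial and $e_i$ is the $i$th standard basis vector.
\item $\|a_i-a_j\|\ge3\epsilon$ for $i\ne j$.
\end{enumerate}
The angles of $\Delta$ are measured by a number $r\ge1$ such that, for all $i$ and $t>0$,\footnote{Blum and Haghtalab write this condition with $\epsilon$ in place of $t$. They describe $r$ as a function of the angles alone and apply the condition at $t=\epsilon/(2r)$. We apply it only at $t=5\epsilon/(24r)$. The distance to the empty set is infinite.}
\begin{equation}\label{eq:r}
\dist\big(a_i,\convh(\Delta\setminus B_{rt}(a_i))\big)\ge t.
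\end{equation}
As in their algorithm, the numerical parameters are given to the learner.

For $x\in W$ define $|x|^2=x^\top\Sigma^+x\le\|x\|^2/\lambda$, where $\Sigma^+$ is the pseudoinverse. With $L=4M^2/\lambda$ we have
\begin{equation}\label{eq:L}
|d|^2\le L,\qquad \E|d|^2=n-k,\qquad\text{and hence}\qquad n-k\le L.
\end{equation}

\section{An Easier Case with a Known Subspace}\label{sec:easy}

Suppose that $P$ is known. Then $P\hat d=0$ for a clean document, while $P\hat d\ne0$ almost surely for a noisy one. So we can keep exactly the clean documents. Their projections lie in $\Delta$, and the nearly pure ones project close to the vertices. It remains only to pick out the vertices, as in Lemma~\ref{lem:phase2} below. This handles the degenerate case $k=n$, where $P=I$. From now on $k<n$, and so $L\ge1$.

\section{Learning the Subspace}\label{sec:main}

We now show that the same test works with an estimate of $P$ and a small tolerance.

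\medskip\noindent\textbf{Algorithm and Results:}~
We may assume $\epsilon\le\min\{\alpha,M\}$. Otherwise the zero vectors are a valid output, since Assumptions 1 and 3 give $\|a_i\|\le\min\{\alpha,M\}$. Let $K$ be a sufficiently large constant, and set
\[
\eta=\frac{\epsilon}{24r},\qquad
\gamma=g\Big(\frac{\epsilon}{\max\{k,48\}\,r\alpha}\Big),\qquad
m=\Big\lceil K\Big(\frac{nL^2r^2\sigma^2}{\epsilon^2}+\frac{k}{p_0\gamma}\Big)\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{\textsc{Learning Topics by Testing Agreement --- One Run}}\label{alg:main}
\textbf{Input:} Two independent samples of $m$ documents each.\\
\textbf{Phase 1:}
\begin{enumerate}
\item Compute $S=\frac1m\sum_i\hat d_i\hat d_i^\top$ from the first sample.
\item Let $\hat P$ be the projection on the eigenvectors of $S$ with the $k$ smallest eigenvalues.
\end{enumerate}
\textbf{Denoising Phase:}
\begin{enumerate}\setcounter{enumi}{2}
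\item\label{step:test} Keep a document of the second sample if $\|\hat P\hat d\|\le100\,\sigma\sqrt{kL/m}$.
\item Let $Y$ be the set of points $\hat P\hat x^1$ of the kept documents.
\end{enumerate}
\textbf{Phase 2:}
\begin{enumerate}\setcounter{enumi}{4}
\item Call $y\in Y$ a \emph{loner} if $\dist\big(y,\convh(Y\setminus B_{7r\eta}(y))\big)>2\eta$.
\end{enumerate}
\textbf{Output:} A maximal set of loners whose pairwise distances exceed $\epsilon$.
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix a constant $C_0$. Let $0<\epsilon\le C_0r\sigma\sqrt k$ and $0<\delta\le1/2$. For every $k\ge1$, a polynomial time algorithm uses
\[
O\left(\frac{n\sigma^2M^4r^2}{\lambda^2\epsilon^2}\ln\frac1\delta+\frac{k\ln(1/\delta)}{p_0\,g(\epsilon/(kr\alpha))}\right)
\]
unlabeled documents and returns $\hat a_1,\dots,\hat a_k$ such that, with probability $1-\delta$ and up to relabeling, $\|\hat a_i-a_i\|\le\epsilon$ for all $i$.
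\end{theorem}

Since $\lambda\ge\delta_0$, these two terms are at most the third and fifth terms in Theorem~4.1 of \citet{bh16}, so their theorem follows. The hidden constant depends on $C_0$ and, only when $k<48$, on the polynomial $g$. For such $k$ we have $\gamma=\Omega(g(\epsilon/(kr\alpha)))$, because $g(kt/48)/g(t)$ is bounded away from zero on $(0,1]$. The original constant also depends on $g$, as it absorbs a factor of $64$ in the argument of $g$.

Below, constants hidden by $O(\cdot)$ and $\lesssim$ do not depend on $K$. The $k$ events in Assumption 3 are disjoint for $t<1$, so $\gamma\le1/k$. Together with $\epsilon\le C_0r\sigma\sqrt k$ and $k\le n\le L+k$, this gives
\begin{equation}\label{eq:m}
m\gtrsim K\big(nL^2/k+k^2\big)\gtrsim K(L+n)^2 .
\end{equation}
The proof has one lemma for each phase. We state them here and prove them in Sections~\ref{sec:phase1}--\ref{sec:phase2}.

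\begin{lemma}[Phase 1]\label{lem:phase1}
Let $\Ev$ be the event $\|S-\Sigma\|\le2\lambda/5$. For every fixed $x\in W$,
\begin{equation}\label{eq:key}
\Big(\E\big[\|\hat Px\|^{2k}\ind_\Ev\big]\Big)^{1/(2k)}\le10\,\sigma\sqrt{k/m}\;|x|.
\end{equation}
Moreover, with probability $1-O(1/K)$, $\Ev$ holds and $\|\hat P-P\|\le\eta/(2M)$.
\end{lemma}

\begin{lemma}[Denoising]\label{lem:denoise}
Let $k\ge4$. With probability at least $3/4$, every point of $Y$ is within $\eta$ of $\Delta$, and every $a_i$ is within $\eta$ of some $y_i\in Y$.
\end{lemma}

\begin{lemma}[Phase 2]\label{lem:phase2}
If $Y$ has the two properties in Lemma~\ref{lem:denoise}, then the output consists of $k$ points, one within $\epsilon/3$ of each $a_i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a run successful if its output is as in Lemma~\ref{lem:phase2}. A run succeeds with probability at least $3/4$, by the lemmas when $k\ge4$, and with the changes in Section~\ref{sec:small} when $k\le3$. Make $O(\ln\frac1\delta)$ independent runs. By a Chernoff bound, more than half succeed with probability $1-\delta$.

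Return any $k$-point output that is within Hausdorff distance $2\epsilon/3$ of more than half of the outputs. Every successful output qualifies. Any output that qualifies is within $2\epsilon/3$ of a successful one, so it has a point within $\epsilon$ of each $a_i$. These points are distinct by Assumption~4. The running time is polynomial, since we only compute eigenvectors and distances to convex hulls.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:phase1} --- Phase 1}\label{sec:phase1}

Condition on the unperturbed documents of the first sample, on which of them are noisy, and on the vectors $Qz_i$. This fixes $G=QSQ$, which we view as an operator on $W$. The vectors $Pz_i$ remain independent, and each is either $0$ or $\N(0,2\sigma^2P)$. We may assume $G\succeq\frac35\Sigma\succeq\frac35\lambda I$ on $W$, since otherwise $\Ev$ fails.

Let $\mu=2\lambda/5$. On $\Ev$, we have $u^\top Su\le\mu$ for all unit vectors $u$ in the $k$-dimensional range of $P$. So the $k$ smallest eigenvalues of $S$ are at most $\mu$. For $y\in W$ we have $Gy=Sy-PSy$, and $\hat P$ commutes with $S$. Hence
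\[
\|\hat PGy\|\le\mu\|\hat Py\|+\|PSy\|.
\]
Apply this to $y=G^{-1}x,\,G^{-2}x,\dots$ in turn. Since $\mu\|G^{-1}\|\le2/3$, the remainder tends to zero, and on $\Ev$,
\begin{equation}\label{eq:series}
\|\hat Px\|\le\sum_{j\ge0}\mu^j\,\|PSG^{-j-1}x\|.
\end{equation}

For fixed $y\in W$, the vector $PSy=\frac1m\sum_i(Q\hat d_i\cdot y)\,Pz_i$ is a centered spherical Gaussian in $k$ dimensions, with variance at most $2\sigma^2y^\top Gy/m$ in each. The norm of a standard Gaussian in $\R^k$ has $2k$th moment $k(k+2)\cdots(3k-2)\le(3k)^k$. So $\|PSy\|$ has $L^{2k}$ norm at most $\sigma\sqrt{6k\,y^\top Gy/m}$. For $y=G^{-j-1}x$ we have $y^\top Gy\le(3\lambda/5)^{-2j}\cdot\frac53|x|^2$. Thus the $j$th term of \eqref{eq:series} has $L^{2k}$ norm at most $(2/3)^j\sigma\sqrt{10k/m}\,|x|$. Summing over $j$ and removing the conditioning proves \eqref{eq:key}.

For the second statement, note that $\E S=\Sigma+2(1-p_0)\sigma^2I$ is within $\lambda/3$ of $\Sigma$. By Chebyshev's inequality and \eqref{eq:m},
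\[
\Pr[\Ev^c]\le\frac{\E\|S-\E S\|_F^2}{(\lambda/15)^2}\lesssim\frac{\E\|\hat d\|^4}{m\lambda^2}\lesssim\frac{(L+n)^2}{m}\lesssim\frac1K.
\]
Next, for an orthonormal basis $(q_j)$ of $W$, we have $\|\hat P-P\|_F^2=2k-2\,\tr(\hat PP)=2\sum_j\|\hat Pq_j\|^2$. By \eqref{eq:key}, Jensen's inequality and $k(n-k)\le nL$,
\[
\E\big[M^2\|\hat P-P\|_F^2\,\ind_\Ev\big]\lesssim\frac{M^2(n-k)k\sigma^2}{m\lambda}\le\frac{nL^2\sigma^2}{m}\lesssim\frac{\eta^2}{K}.
\]
Markov's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:denoise} --- Denoising Step}\label{sec:denoise}

The \emph{witness} of topic $i$ is the first clean document of the second sample with $\|w-e_i\|_1\le\eta/(2\alpha)$. It satisfies $\|Px^1-a_i\|\le\eta/2$. Each document meets these conditions with probability at least $p_0\gamma$, so all $k$ witnesses exist except with probability $ke^{-mp_0\gamma}\le ke^{-Kk}$. When $\|\hat P-P\|\le\eta/(2M)$, every clean document has $\|\hat Px^1-Px^1\|\le\eta/2$. So it suffices to show that all witnesses are kept and no noisy document is kept.

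The witnesses are independent of the first sample. By \eqref{eq:key} and Markov's inequality, the probability that $\Ev$ holds and some witness violates
\begin{equation}\label{eq:witness}
\|\hat Pd\|\le100\,\sigma\sqrt{k/m}\;|d|
\end{equation}
is at most $k\cdot10^{-2k}\le0.01$. A witness that satisfies \eqref{eq:witness} is kept, because $|d|^2\le L$.

For a noisy document, given $\hat P$ and $d$, the vector $\hat P\hat d$ is a $k$-dimensional Gaussian with density at most $(4\pi\sigma^2)^{-k/2}$. A ball of radius $\tau$ in $\R^k$ has volume at most $(2\pi e\tau^2/k)^{k/2}$. Therefore
\begin{equation}\label{eq:ball}
\Pr\big[\|\hat P\hat d\|\le\tau\big]\le\Big(\frac{e\tau^2}{2k\sigma^2}\Big)^{k/2}.
\end{equation}
At the threshold of Step~\ref{step:test} this is $(O(L/m))^{k/2}$. For large $K$ the base is less than $1$, and $k\ge4$. So the probability that any noisy document is kept is at most $m\cdot O(L^2/m^2)=O(1/K)$. The total failure probability is $0.01+O(1/K)\le1/4$.\qed

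\subsection{Proof of Lemma~\ref{lem:phase2} --- Phase 2}\label{sec:phase2}

Every $y\in Y$ is within $2\eta$ of $\convh\{y_1,\dots,y_k\}$. So if $y$ is a loner, then some $y_i$ lies in $B_{7r\eta}(y)$, and $\|y-a_i\|\le8r\eta=\epsilon/3$.

Conversely, each point of $Y\setminus B_{7r\eta}(y_i)$ is within $\eta$ of a point of $\Delta\setminus B_{5r\eta}(a_i)$. The same then holds for the convex hulls of these two sets. By \eqref{eq:r},
\[
\dist\big(y_i,\convh(Y\setminus B_{7r\eta}(y_i))\big)\ge5\eta-\eta-\eta=3\eta,
\]
so $y_i$ is a loner. Loners near the same vertex are at most $2\epsilon/3$ apart, and loners near different vertices are at least $7\epsilon/3$ apart. Hence the output contains exactly one loner near each vertex.\qed

\section{Additional Cases: At Most Three Topics}\label{sec:small}

We used $k\ge4$ only in the union bound over noisy documents. Now let $k\le3$, so that $n\le4L$ by \eqref{eq:L}. We work on the event that $\Ev$ holds and $\|\hat P-P\|\le\eta/(2M)$. For $k=2,3$ we change only the test in Step~\ref{step:test}, and check again that it keeps the witnesses and rejects all noisy documents.

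\subsection{One Topic}

Here $Px^1=a_1$ for every document. Output the average of $\hat P\hat x^1$ over the second sample. Its error is at most $\eta/2$ plus the norm of the averaged projected noise, whose mean square is at most $\sigma^2/m\le\epsilon^2/K$. So the run succeeds with probability $1-O(1/K)$.

\subsection{Three Topics}\label{sec:three}

We let the tolerance depend on the document, as \eqref{eq:witness} allows. The following applies to $k\in\{2,3\}$. Let $H=(S+\lambda I)^{-1}$ and $\theta=3\cdot10^4k\sigma^2/m$, and keep a document if
\begin{equation}\label{eq:weighted}
\|\hat P\hat d\|^2\le\theta\,\hat d^\top H\hat d.
\end{equation}
Since $\Sigma+\frac35\lambda I\preceq S+\lambda I\preceq\Sigma+\frac75\lambda I$, we have $|x|^2/3\le x^\top Hx\le|x|^2$ for $x\in W$. So a witness that satisfies \eqref{eq:witness} is still kept.

For a noisy document, let $h=\|H^{1/2}(I-\hat P)\hat d\|^2$. As $H$ commutes with $\hat P$ and $H\preceq I/\lambda$,
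\[
h\le\hat d^\top H\hat d\le h+\|\hat P\hat d\|^2/\lambda.
\]
For large $K$ we have $\theta\le\lambda/2$, so \eqref{eq:weighted} implies $\|\hat P\hat d\|^2\le2\theta h$. Given $S$ and $d$, the variables $h$ and $\hat P\hat d$ depend on orthogonal components of $z$, so they are independent. Also $h\le2|d|^2+2\|z\|^2/\lambda$, so \eqref{eq:L} gives $\E[h^{k/2}\mid S]\lesssim nL^{k/2-1}$. By \eqref{eq:ball}, the expected number of noisy documents that pass is at most
\begin{equation}\label{eq:survivors}
m\cdot O\big(\E[h^{k/2}\mid S]/m^{k/2}\big)=O\big(n\,(L/m)^{k/2-1}\big).
\end{equation}
For $k=3$ this is $O(K^{-1/2})$, because $m\gtrsim KnL^2\gtrsim Kn^2L$ by \eqref{eq:m}. So the conclusion of Lemma~\ref{lem:denoise} holds.

\subsection{Two Topics}

For $k=2$ the bound \eqref{eq:survivors} is $O(n)$. We gain the missing factor from the fact that $\Delta$ lies on a line. Work in the plane that is the range of $\hat P$, and let $y=\hat P(\hat x^1+\hat x^2)/2$. Draw $m$ further documents, and use bars for averages over them. Let $u$ be a unit eigenvector for the smaller eigenvalue of $T=\overline{yy^\top}-\bar y\bar y^\top$. Keep a document of the second sample if it satisfies both \eqref{eq:weighted} and
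\begin{equation}\label{eq:line}
|u\cdot(y-\bar y)|\le\sigma/(nK^{1/4}).
\end{equation}
For a noisy document, $z^1+z^2$ is independent of $z^1-z^2$. Given everything else, it makes $u\cdot y$ Gaussian with variance $\sigma^2/2$. So \eqref{eq:line} reduces the expected number of kept noisy documents from $O(n)$ to $O(K^{-1/4})$. The next claim then gives the conclusion of Lemma~\ref{lem:denoise}, with failure probability $0.03+O(K^{-1/4})$.

\begin{claim}
Outside an additional event of probability $0.02$, both witnesses satisfy \eqref{eq:line}.
\end{claim}

\begin{proof}
Write $y=\hat Pa_2+w_1b+f$, where
\[
b=\hat P(a_1-a_2),\qquad f=\xi+\hat P(z^1+z^2)/2,\qquad \xi=\hat PQ(x^1+x^2)/2.
\]
Note that $\|b\|\ge3\epsilon(1-\|\hat P-P\|)\ge\epsilon$. Let $\kappa=\sigma\sqrt{L/m}$, so that $\sigma/\sqrt m\le\kappa\le\sigma$. By \eqref{eq:key} and Markov's inequality, outside an event of probability $0.01$, both witnesses have $\|\xi\|\lesssim\kappa$ and a fresh document has $\E[\|\xi\|^4\mid S]\lesssim\kappa^4$.

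Fix $S$ with the last property, and let $s=(1-p_0)\sigma^2/2$. Then $\E f$ and $\E[w_1f]$ have norm $O(\kappa)$, $\|\E[ff^\top]-sI\|\lesssim\kappa^2$, and $\E\|f\|^4\lesssim\sigma^4$. Also $w_1\in[0,1]$ has variance at least $g(1/2)/16$, since each of the events $w_1\ge3/4$ and $w_1\le1/4$ has probability at least $g(1/2)$. Let $\nu$ be its sample variance. By Chebyshev's inequality, for large $K$, with probability $0.99$,
\[
\|\bar f\|+\|\overline{w_1f}\|\lesssim\kappa,\qquad \|\overline{ff^\top}-sI\|\lesssim\sigma\kappa,\qquad \nu\ge g(1/2)/32.
\]
Expanding $T$ now gives $T-sI=\nu\,bb^\top+R$ with $\|R\|\lesssim(\|b\|+\sigma)\kappa$. The smaller eigenvalue of this matrix has absolute value at most $\|R\|$. Applying the matrix to $u$ gives $\nu\|b\|\,|u\cdot b|\le2\|R\|$. So for a witness,
\[
|u\cdot(y-\bar y)|\le|u\cdot b|+\|\xi\|+\|\bar f\|
\lesssim\Big(1+\frac\sigma\epsilon\Big)\kappa
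\lesssim\frac{r\sigma}{\epsilon}\,\kappa
\le\frac{\sigma}{\sqrt{KnL}}
\lesssim\frac{\sigma}{n\sqrt K},
\]
with constants that depend only on $C_0$ and $g(1/2)$. For large $K$ this implies \eqref{eq:line}.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Arora et~al.(2012a)]{agkm12}
Arora, S., Ge, R., Kannan, R., and Moitra, A. (2012a).
Computing a nonnegative matrix factorization -- provably.
In \emph{STOC}. arXiv:1111.0952.

\bibitem[Arora et~al.(2012b)]{agm12}
Arora, S., Ge, R., and Moitra, A. (2012b).
Learning topic models -- going beyond SVD.
In \emph{FOCS}.

\bibitem[Blum and Haghtalab(2016)]{bh16}
Blum, A. and Haghtalab, N. (2016).
Generalized topic modeling.
arXiv:1611.01259. Our numbering and comparisons refer to this version.

\bibitem[Blum and Haghtalab(2018)]{bh18}
Blum, A. and Haghtalab, N. (2018).
Algorithms for generalized topic modeling.
In \emph{AAAI}.

\bibitem[Blum and Mitchell(1998)]{bm98}
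Blum, A. and Mitchell, T. (1998).
Combining labeled and unlabeled data with co-training.
In \emph{COLT}.

\bibitem[Christoudias et~al.(2008)]{cud08}
Christoudias, C., Urtasun, R., and Darrell, T. (2008).
Multi-view learning in the presence of view disagreement.
In \emph{UAI}. arXiv:1206.3242.

\bibitem[Eldridge et~al.(2017)]{ebw17}
Eldridge, J., Belkin, M., and Wang, Y. (2017).
Unperturbed: spectral analysis beyond Davis--Kahan.
arXiv:1706.06516.

\bibitem[Koltchinskii and Xia(2015)]{kx15}
Koltchinskii, V. and Xia, D. (2015).
Perturbation of linear forms of singular vectors under Gaussian noise.
arXiv:1506.02764.

\bibitem[Nemirovsky and Yudin(1983)]{ny83}
Nemirovsky, A.~S. and Yudin, D.~B. (1983).
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\end{thebibliography}

\end{document}
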